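# Sharp Expressivity of Deep ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite depth kernels of a Stable ResNet are known to be universal (Hayou et al., 2021). We determine their reproducing kernel Hilbert spaces. On any compact $K\subset\mathbb R^d$, with a bias in every layer, these are the Sobolev spaces $H^{(d+3)/2}(K)$ for the covariance kernel and $H^{(d+1)/2}(K)$ for the Neural Tangent Kernel. This follows from matching upper and lower bounds on both kernels, which hold for stable and unstable scalings alike, with constants independent of the depth. The bounds give the order of every eigenvalue, jointly in frequency and depth.

## 1 INTRODUCTION

An infinitely wide neural network is described by two kernels: the covariance of its output at initialization, and the Neural Tangent Kernel (NTK) of Jacot et al. (2018). Both can degenerate as the depth $L$ grows. Hayou et al. (2021) showed that this does not happen in a ResNet whose scaling factors have a bounded sum of squares, which they call a Stable ResNet. Their main theorem states that the infinite depth covariance $q_t$ of the uniform scaling $L^{-1/2}$ is universal, meaning that its reproducing kernel Hilbert space (RKHS) is dense in $C(K)$. It does not say which functions belong to the RKHS, or how fast the eigenvalues decay.

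More is known at fixed depth. On the sphere, the RKHS of a deep ReLU kernel is a Sobolev space (Bietti and Bach, 2021; Chen and Xu, 2021). Belfer et al. (2021) proved this for a residual NTK, and Holzmüller and Schölpple (2026) treated a large class of activations. On domains of $\mathbb R^d$, Li et al. (2024) and Chen et al. (2024) obtained eigenvalue rates and Sobolev descriptions for kernels that reduce to dot-product kernels on a sphere. Regarding the effect of depth, Di Lillo et al. (2024) studied the moments of the spherical spectrum as $L\to\infty$.

These results do not determine the RKHS of $q_t$, for two reasons. First, their eigenvalue asymptotics send the frequency to infinity at fixed $L$, so they do not pass to the limit $L\to\infty$. Second, with biases in the hidden layers, the kernel depends separately on $\|x\|$, $\|x'\|$ and $x\cdot x'$, and the reduction to a dot-product kernel is lost.

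In this paper we overcome both obstacles. Section 3 identifies the RKHS of every Stable ResNet, at finite or infinite depth. Section 4 drops the stability assumption and describes the kernel, up to constant factors, through a single effective depth $\tau$. The spectrum follows one power law below frequency $\tau$ and another above it, and only the second is visible in fixed depth asymptotics. Section 5 treats the NTK, and Section 6 treats networks without bias on the sphere. To our knowledge, two-sided bounds uniform in depth and frequency are new even for feedforward networks on the sphere. All proofs are in the Appendix.

## 2 RESNET

### 2.1 Setup and Notations

We use the architecture of Hayou et al. (2021):
$$y_0(x)=W_0x+B_0,\qquad y_l(x)=y_{l-1}(x)+\lambda_{l,L}\big(W_l\,\phi(y_{l-1}(x))+B_l\big),\quad 1\le l\le L.$$
Here $x\in\mathbb R^d$, $\phi$ is the ReLU and $\lambda_{l,L}>0$. The weights and biases are independent centred Gaussians, with variances $\sigma_w^2/\text{fan-in}$ and $\sigma_b^2$ respectively. Let
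$$\hat f(u)=\tfrac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)\,u\big).$$
The Taylor coefficients of $\hat f$ at $0$ are non-negative (Daniely et al., 2016). Moreover $\hat f(1)=\hat f'(1)=1$ and $\hat f''(u)=1/(\pi\sqrt{1-u^2})$.

At infinite width, the covariance $Q_l$ and the NTK $\Theta_l$ start from $Q_0=\Theta_0=\sigma_b^2+\sigma_w^2\,x\cdot x'/d$ and satisfy
$$\begin{aligned}Q_{l+1}-Q_l&=\lambda_{l+1,L}^2\Big(\sigma_b^2+\tfrac{\sigma_w^2}2R_l\,\hat f(C_l)\Big),\\ \Theta_{l+1}-\Theta_l&=\lambda_{l+1,L}^2\Big(\sigma_b^2+\tfrac{\sigma_w^2}2R_l\big[\hat f(C_l)+\hat f'(C_l)D_l\big]\Big),\end{aligned}\tag{1}$$
where
$$R_l(x,x')=\sqrt{Q_l(x,x)Q_l(x',x')},\qquad C_l=Q_l/R_l,\qquad D_l=\Theta_l/R_l.$$
Thus $C_l$ is the correlation kernel and $D_l$ is a normalized NTK.

### 2.2 Infinite depth limits

Write $\Lambda_l=\sum_{k\le l}\lambda_{k,L}^2$. For a Stable ResNet, $\Lambda_L$ stays bounded as $L\to\infty$. We use the following pointwise limits from Hayou et al. (2021, Lemma 5, Propositions 7 and 8, Appendix A4).

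**Uniform scaling.** If $\lambda_{l,L}=L^{-1/2}$, $L\to\infty$ and $l/L\to t\in[0,1]$, then $Q_l\to q_t$ and $\Theta_l\to\theta_t$.

**Decreasing scaling.** If $\lambda_{l,L}=\lambda_l$ is square summable, then $Q_L\to Q_\infty$ and $\Theta_L\to\Theta_\infty$.

### 2.3 Equivalent kernels and Sobolev spaces

Let $K\subset\mathbb R^d$ be compact. We write $Q\preceq Q'$ if $Q'-Q$ is non-negative definite on $K$.

**Definition 1 (Equivalent kernels).** *We write $Q\approx Q'$ if $cQ'\preceq Q\preceq c^{-1}Q'$ for a constant $c>0$.*

Equivalent kernels have the same RKHS, and their squared norms agree within the factor $c^{-1}$ (Aronszajn, 1950). For a fixed $c$, equivalence is preserved by pointwise limits.

For $s>d/2$, let
$$M_s(x,x')=\int_{\mathbb R^d}(1+|\xi|^2)^{-s}e^{\mathrm i\xi\cdot(x-x')}\,\mathrm d\xi .$$
The RKHS of $M_s$ on $K$ is $H^s(K)$, the space of restrictions to $K$ of functions in $H^s(\mathbb R^d)$.

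Unless stated otherwise, the constants in $\approx$, $\asymp$ and $\lesssim$ depend only on $d,K,\sigma_w,\sigma_b$ and on the threshold $\bar\Lambda$ or $\tau_0$ in the statement. In particular, they do not depend on the depth, the scaling factors or the frequency.

## 3 UNIFORM AND DECREASING SCALING

**Theorem 1 (RKHS of a Stable ResNet).** *Let $\sigma_b>0$ and $\bar\Lambda<\infty$. For all $l\le L$ and all scalings with $\Lambda_l\le\bar\Lambda$,*
$$Q_l-Q_0\approx\Lambda_l\,M_{(d+3)/2}.$$
*In particular, $q_t-q_0\approx t\,M_{(d+3)/2}$ uniformly in $t\in(0,1]$. For every such $t$ and every decreasing scaling,*
$$\mathcal H_{q_t}(K)=\mathcal H_{Q_\infty}(K)=H^{(d+3)/2}(K),$$
*with equivalent norms.*

Since $H^s(K)$ contains the polynomials, this implies the universality theorem of Hayou et al. (2021). It also bounds the cost of approximation.

**Corollary 1 (Quantitative universality).** *Let $\sigma_b>0$ and $t,\varepsilon\in(0,1]$. For every $1$-Lipschitz $g:K\to[-1,1]$, there is $\tilde g\in\mathcal H_{q_t}(K)$ with*
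$$\|\tilde g-g\|_\infty\le\varepsilon,\qquad\|\tilde g\|_{q_t}\lesssim t^{-1/2}\varepsilon^{-(d+1)/2}.$$

## 4 ARBITRARY SCALING

Theorem 1 comes from a result that does not require stability.

**Definition 2 (Effective depth).** *Let $\alpha_l=\sigma_w^2\lambda_{l,L}^2/2$ and $h_l=\alpha_l/(1+\alpha_l)$. The effective depth is $\tau=\sum_{l=1}^Lh_l$.*

For example, $\lambda_{l,L}=L^{-a}$ with $a\ge0$ gives $\tau\asymp L^{1-2a}$. The standard ResNet is the case $a=0$. For $p\in\{1,2\}$ and $k\ge0$, define
$$S_p(k)=\int_{1+k}^\infty\frac{\tau^{3-p}\,\mathrm dr}{r^d(r+\tau)^{2p}},\qquad\Sigma_p(x,x')=\int_{\mathbb R^d}S_p(|\xi|)\,e^{\mathrm i\xi\cdot(x-x')}\,\mathrm d\xi.$$
For $d\ge2$ and $k\ge1$,
$$S_2(k)\asymp\frac{\tau}{k^{d-1}(k+\tau)^4},\qquad S_1(k)\asymp\frac{\tau^2}{k^{d-1}(k+\tau)^2}.\tag{2}$$
For $d=1$, both right-hand sides acquire a factor $\log(2+\tau/k)$.

**Theorem 2 (The correlation kernel at any depth).** *Let $\sigma_b>0$ and $\tau_0>0$. For every depth and every scaling with $\tau\ge\tau_0$,*
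$$C_L\approx1+\Sigma_2 .$$

The proof expands $C_L$ in powers of $C_0$. Without bias, the coefficients are the law of a branching process, as observed by Liang and Tran-Bach (2020) for feedforward networks. With bias, they are kernels in $\|x\|$ and $\|x'\|$. We control their regularity by making the input variance complex, which reduces the problem to a real scalar recursion. The powers of order $r^2$ then account for the frequencies up to order $r$.

**Corollary 2 (Eigenvalues).** *In the setting of Theorem 2, equip $K$ with a probability density that is bounded above, and bounded away from zero on some ball. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the integral operator of $C_L$ satisfy*
$$\mu_1\asymp1,\qquad\mu_i\asymp S_2(i^{1/d})\quad\text{for all }i\ge2.$$
*The constants also depend on the density.*

For a standard ResNet with $d\ge2$, this reads
$$\mu_i\asymp L^{-3}\,i^{-(d-1)/d}\quad(2\le i\le L^d),\qquad\mu_i\asymp L\,i^{-(d+3)/d}\quad(i> L^d).$$
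Hayou et al. (2021, Lemma 4) showed that $C_L\to1$ in this case. Corollary 2 locates the collapse in a single spectral gap. Indeed $\mu_2/\mu_1\asymp L^{-3}$, whereas $\mu_i/\mu_2\gtrsim i^{-(d+3)/d}$ at every depth.

## 5 NEURAL TANGENT KERNEL

The NTK has an analogous description, with one derivative fewer.

**Theorem 3 (The NTK at any depth).** *Let $\sigma_b>0$.*

*(a) For every depth and every scaling with $\tau\ge\tau_0>0$,*
$$D_L\approx\tau+\Sigma_1.$$
*For a density as in Corollary 2, the eigenvalues of $D_L$ satisfy $\mu_1\asymp\tau$ and $\mu_i\asymp S_1(i^{1/d})$ for $i\ge2$.*

*(b) If $\Lambda_l\le\bar\Lambda$, then $\Theta_l-Q_0\approx\Lambda_lM_{(d+1)/2}$. In particular, $\theta_t-q_0\approx tM_{(d+1)/2}$ uniformly in $t\in(0,1]$, and*
$$\mathcal H_{\theta_t}(K)=\mathcal H_{\Theta_\infty}(K)=H^{(d+1)/2}(K).$$

## 6 NETWORKS WITHOUT BIAS

When $\sigma_b=0$ the network is positively homogeneous, so we restrict it to a sphere. To keep formulas (2) unchanged, in this section the inputs lie in $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge1$. Let $\hat\mu_k(Q)$ be the eigenvalue of a dot-product kernel $Q$ on the spherical harmonics of degree $k$.

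**Theorem 4 (Spectrum on the sphere).** *Let $\sigma_b=0$ and $\tau-\max_lh_l\ge\tau_0>0$. Then $\hat\mu_0(C_L)\asymp1$, $\hat\mu_0(D_L)\asymp\tau$, and for all $k\ge1$,*
$$\hat\mu_k(C_L)\asymp S_2(k),\qquad\hat\mu_k(D_L)\asymp S_1(k).$$
*The same holds, with $\tau=L$, for the feedforward ReLU network with $L\ge2$ hidden layers, defined by $C_l=\hat f(C_{l-1})$ and $D_l=\hat f'(C_{l-1})D_{l-1}+C_l$.*

The term $\max_lh_l$ cannot be omitted, since for $L=1$ the eigenvalues of odd degree $k\ge3$ vanish.

The hypothesis holds along the limits of Section 2.2, for fixed $t>0$ or a fixed decreasing scaling, and the eigenvalues converge by dominated convergence. Hence $q_t$ and $Q_\infty$ have RKHS $H^{(d+3)/2}(\mathbb S^d)$, while $\theta_t$ and $\Theta_\infty$ have RKHS $H^{(d+1)/2}(\mathbb S^d)$.

## 7 CONCLUSION

We have replaced the universality of Stable ResNet kernels by an exact identification of their function spaces, and we have described, up to constants, what happens when stability fails. The analysis is limited to ReLU networks of infinite width, and we have not tracked the dependence of the constants on $d$. It also bears on the choice of a scaling: with biases, two scalings of comparable effective depth $\tau\ge\tau_0$ give equivalent normalized kernels, so their eigenvalues differ only by bounded factors.

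# Appendix

## A0 Mathematical preliminaries

We treat both kernels at once, writing $\mathcal K_2=C_L$ and $\mathcal K_1=D_L$. Fix $p\in\{1,2\}$, assume $\tau\ge\tau_0$, and set
$$U(r)=\frac{\tau^{3-p}\,r}{(r+\tau)^{2p}},\qquad w_j=2^{-jd}\,U(2^j).$$
The letter $m$ denotes a fixed integer with $2m>d+3$. The lemmas of this section will be used for both $m$ and $m+1$.

For a finite signed measure $\nu$ on $K$, let $Q[\nu]=\iint Q\,\mathrm d\nu\,\mathrm d\nu$. Then $Q\preceq Q'$ means that $Q[\nu]\le Q'[\nu]$ for all finitely supported $\nu$. For continuous kernels, the inequality extends to all $\nu$.

**Lemma A1 (Dyadic sums).** *For $k\ge0$ and any integer $j_0\ge0$,*
$$\sum_{j\ge j_0}w_j(1+4^{-j}k^2)^{-m}\asymp\sum_{j\ge j_0,\ 2^j\ge k}w_j\asymp S_p(k).$$
*The constants of the first comparison do not depend on $j_0$, while those of the second may. Moreover $S_p(2k+1)\asymp S_p(k)$.*

*Proof.* We have $2^{-d-3}\le w_{j+1}/w_j\le1$. On the left, each term with $2^j\ge k$ is comparable to $w_j$. If there are other terms, let $j_1$ be the first index with $2^{j_1}\ge k$. The term of index $j<j_1$ is $\lesssim w_{j_1}2^{-(2m-d-3)(j_1-j)}$. Summing this geometric series gives the first comparison.

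The remaining claims follow from two facts. First, $w_j\asymp\int_{2^j}^{2^{j+1}}U(r)r^{-d-1}\mathrm dr$. Second, by the ratio bound, moving the start of a tail of $\sum w_j$ by a bounded number of indices changes it by a bounded factor. ∎

Let $Y_{k,i}$ be spherical harmonics of degree $k$, orthonormal for the uniform probability on $\mathbb S^d$. The Funk–Hecke formula gives the classical expansion (see Azevedo and Menegatto, 2014)
$$(y\cdot y')^n=\sum_k\omega_{n,k}\sum_iY_{k,i}(y)Y_{k,i}(y'),\qquad\omega_{n,k}=\frac{n!\;\Gamma(\frac{d+1}2)}{2^n\,(\frac{n-k}2)!\;\Gamma(\frac{n+k+d+1}2)},$$
for $k\le n$ and $k\equiv n$, with $\omega_{n,k}=0$ otherwise. All congruences are modulo 2.

**Lemma A2 (Spectrum of a monomial).** *For $n\ge1$, $\omega_{n,k}\lesssim n^{-d/2}e^{-k^2/(4n)}$. If $k\equiv n$ and $k\le n/2$, then $\omega_{n,k}\gtrsim n^{-d/2}e^{-k^2/n}$.*

*Proof.* For $k\in\{0,1\}$ with $k\equiv n$, Stirling's formula gives $\omega_{n,k}\asymp n^{-d/2}$. The ratio
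$$\frac{\omega_{n,k+2}}{\omega_{n,k}}=\frac{n-k}{n+k+d+1}$$
is at most $e^{-k/n}$. When $k\le n/2$, it is at least $e^{-(4k+2d+2)/n}$. Multiplying these ratios gives both bounds. ∎

Let $v(x)=Q_0(x,x)$. For $\sigma_b>0$, the map
$$\iota(x)=\big(\sigma_b,\ \sigma_wx/\sqrt d\big)\big/\sqrt{v(x)}$$
is a diffeomorphism from $\mathbb R^d$ onto an open hemisphere of $\mathbb S^d$, and $C_0(x,x')=\iota(x)\cdot\iota(x')$. This lift, and the extension by parity used below, follow Bach (2017).

For a finite measure $\nu$ on $K$ with values in a separable Hilbert space, and for $r\ge1$, define
$$N_{m,r}(\nu)=\int_{\mathbb R^d}\Big(1+\frac{|\xi|^2}{r^2}\Big)^{-m}\|\hat\nu(\xi)\|^2\mathrm d\xi,\qquad\Pi_k(\nu)=\sum_i\Big\|\int Y_{k,i}\circ\iota\,\mathrm d\nu\Big\|^2,$$
where $\hat\nu$ is the Fourier transform. For scalar $\nu$, Lemma A1 gives
$$\Sigma_p[\nu]\asymp\sum_{j\ge0}w_jN_{m,2^j}(\nu).\tag{A1}$$
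Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to 1 on $K$.

**Lemma A3 (Multipliers and lifting).** *The following hold uniformly in $r\ge1$.*

*(a) Let $\Xi(x)$ be a smooth family of bounded operators between Hilbert spaces, with $\|\partial^\alpha\Xi\|\le b\,r^{|\alpha|}$ on $\operatorname{supp}\chi$ for $|\alpha|\le m$. Then $N_{m,r}(\Xi\nu)\lesssim b^2N_{m,r}(\nu)$.*

*(b) For each parity $e\in\{0,1\}$,*
$$N_{m,r}(\nu)\asymp\sum_{k\equiv e}(1+k^2/r^2)^{-m}\,\Pi_k(\nu).$$

*Proof.* By Plancherel's theorem, $N_{m,r}^{1/2}$ is equivalent to the dual norm of $\|\cdot\|_{m,r}$, where
$$\|g\|_{m,r}^2=\sum_{|\alpha|\le m}r^{-2|\alpha|}\|\partial^\alpha g\|_{L^2}^2\asymp\|g\|_{L^2}^2+r^{-2m}\|g\|_{H^m}^2 .$$
The Leibniz rule gives $\|\chi\,\Xi^*g\|_{m,r}\lesssim b\|g\|_{m,r}$, which proves (a).

For (b), we may sum over coordinates and so assume that $\nu$ is scalar. The right-hand side is then comparable to the squared norm of the functional $g\mapsto\int g\circ\iota\,\mathrm d\nu$, acting on functions of parity $e$ on $\mathbb S^d$ with squared norm $\|g\|_{L^2}^2+r^{-2m}\|g\|_{H^m}^2$.

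Send a function $g$ on $\mathbb S^d$ to $\chi\cdot(g\circ\iota)$. Conversely, send a function $g$ on $\mathbb R^d$ to the extension with parity $e$ of $(\chi g)\circ\iota^{-1}$, which vanishes near the equator. Both maps are bounded on $L^2$ and on $H^m$, and both preserve the values on $K$, identified with $\iota(K)$. Hence the two dual norms are comparable. ∎

## A1 Expansion in powers of $C_0$

Let $\tau_l=\sum_{k\le l}h_k$, $P_l=\prod_{k\le l}(1+\alpha_k)$ and $\beta=2\sigma_b^2/\sigma_w^2$. Set
$$\epsilon_l=\beta h_l/P_{l-1},\qquad e_l=\sum_{k\le l}\epsilon_k,\qquad g_l(u)=(1-h_l)u+h_l\hat f(u).$$
Dividing (1) by the products $P_l$ gives
$$\frac{Q_l}{P_l}=\frac{R_{l-1}}{P_{l-1}}\,g_l(C_{l-1})+\epsilon_l,\qquad\frac{\Theta_l}{P_l}=\frac{R_{l-1}}{P_{l-1}}\big[g_l'(C_{l-1})D_{l-1}+h_l\hat f(C_{l-1})\big]+\epsilon_l .$$
In particular, $Q_l(x,x)=P_l\,(v(x)+e_l)$. On $\operatorname{Re}z>0$, define the holomorphic functions
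$$a_l(z)=\frac{\sqrt{z+e_{l-1}}}{\sqrt{z+e_l}},\qquad b_l(z)=\frac{\sqrt{\epsilon_l}}{\sqrt{z+e_l}}.$$
Consider the recursion started from $F_0=G_0=u$ and given by
$$\begin{aligned}F_l&=\mathsf A_l\,g_l(F_{l-1})+\mathsf B_l,\\ G_l&=\mathsf A_l\big[g_l'(F_{l-1})G_{l-1}+h_l\hat f(F_{l-1})\big]+\mathsf B_l.\end{aligned}\tag{A2}$$
It produces $(F_l,G_l)=(C_l,D_l)$ under the substitution
$$u=C_0(x,x'),\quad\mathsf A_l=a_l(v(x))\,a_l(v(x')),\quad\mathsf B_l=b_l(v(x))\,b_l(v(x')).\tag{A3}$$

Since $1/P_l=\prod_{k\le l}(1-h_k)\le e^{-\tau_l}$, every ResNet satisfies
$$0<h_l\le1,\qquad0\le\epsilon_l\le\beta h_le^{-\tau_{l-1}}.$$
We call any sequence $(h_l,\epsilon_l)_{l\le L}$ with these two properties *admissible*. From now on we allow all admissible sequences, and define $C_l,D_l$ by (A2) and (A3). Comparison with $\int_0^\infty e^{1-s}(2+s)^4\mathrm ds$ gives
$$\sum_l\epsilon_l(1+\tau_l)^4\lesssim1.\tag{A4}$$

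We write $F_l(z,u)$ and $G_l(z,u)$ for the solution of (A2) with the real coefficients
$$\mathsf A_l=|a_l(z)|^2,\qquad\mathsf B_l=|b_l(z)|^2.$$
Let $Z=F_L$ if $p=2$, and $Z=G_L$ if $p=1$.

**Lemma A4 (Expansion).** *For each $n\ge0$ there is a countable family $\psi_n(z)$ of holomorphic functions on $\operatorname{Re}z>0$, real on the real axis, such that*
$$\mathcal K_p(x,x')=\sum_{n\ge0}\big\langle\psi_n(v(x)),\psi_n(v(x'))\big\rangle_{\ell^2}\,C_0(x,x')^n,$$
*with absolute convergence. Moreover, whenever $F_l(z,u)\in[0,1]$ for all $l$,*
$$Z(z,u)=\sum_{n\ge0}\|\psi_n(z)\|_{\ell^2}^2\,u^n.$$

*Proof.* Treat $u,\mathsf A_l,\mathsf B_l$ as indeterminates. By induction, (A2) defines formal power series with non-negative coefficients and no constant term. For each monomial $c\,u^n\prod_l\mathsf A_l^{i_l}\mathsf B_l^{j_l}$ of $Z$, let $\sqrt c\,\prod_la_l^{i_l}b_l^{j_l}$ be a coordinate of $\psi_n$. The second identity follows from Tonelli's theorem.

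For real $z$ we have $\mathsf A_l+\mathsf B_l=1$, so $F_l(z,1)=1$ and $G_l(z,1)<\infty$. By Cauchy–Schwarz, all the series therefore converge absolutely under (A3), and the absolute sum for $F_l$ is at most 1. The Taylor series of $\hat f$ and $\hat f'$ converge absolutely on $[-1,1]$. Every substitution in (A2) is thus justified, which proves the first identity. ∎

## A2 The scalar recursion

Let $v_*=\sigma_b^2$, so that $v(x)\ge v_*$. If $\sigma_b=0$, nothing depends on $z$ and we set $v_*=1$ instead. For a small constant $\rho\le v_*/4$ and for $r\ge1$, put
$$\Omega_r=\{z:\ \operatorname{Re}z>v_*/2,\ |\operatorname{Im}z|<2\rho/r\},\qquad s_l=r+\tau_l.$$
Since $s_{l-1}\le s_l\le2s_{l-1}$, for each fixed exponent $a$ we have $\sum_{k\le l}h_ks_k^a\asymp\int_r^{s_l}s^a\,\mathrm ds$. We use this without further mention.

The next lemma is the central estimate. The variable $(1-F)^{-1/2}$ in its proof is the one used by Hayou et al. (2021, Lemma 4) for the unscaled network without bias.

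**Lemma A5 (Orbits).** *The constant $\rho$ can be chosen so that the following holds. For all $r\ge1$, $z\in\Omega_r$ and $u=1-r^{-2}$, the values $F_l=F_l(z,u)$ lie in $[0,1)$, and for $0\le k\le l\le L$,*
$$1-F_l\asymp s_l^{-2},\qquad J_{k,l}:=\prod_{j=k+1}^l\mathsf A_j\,g_j'(F_{j-1})\asymp(s_k/s_l)^3.$$
*Moreover $1-F_l\le(r+\gamma\tau_l)^{-2}$, where $\gamma=\sqrt2/(3\pi)$.*

*Proof.* The implicit constants in this proof do not depend on $\rho$.

*Coefficients.* We have $\mathsf A_l\le1$ and $\prod_l\mathsf A_l=|z|/|z+e_L|\gtrsim1$. Let $\eta_l=\mathsf A_l+\mathsf B_l-1$. Since $\frac{\mathrm d}{\mathrm ds}|z+s|=\cos\arg(z+s)$,
$$0\le\eta_l=\frac1{|z+e_l|}\int_{e_{l-1}}^{e_l}\big(1-\cos\arg(z+s)\big)\,\mathrm ds\lesssim\epsilon_l\,\rho^2r^{-2}.\tag{A5}$$

*One layer.* For $\delta\in[0,1]$, let $\varphi(\delta)=\hat f(1-\delta)-(1-\delta)$. Then $\varphi(0)=0$ and $\varphi'(\delta)=\arccos(1-\delta)/\pi$. Consequently
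$$\varphi'(\delta)=3\gamma\sqrt\delta+O(\delta^{3/2}),\qquad\varphi(\delta)/\delta=2\gamma\sqrt\delta+O(\delta^{3/2}),$$
and $2\gamma\sqrt\delta\le\varphi(\delta)/\delta\le\varphi'(\delta)\le\frac12$.

Suppose that $F_{l-1}=1-\delta\in[0,1)$. Put $X_{l-1}=\delta^{-1/2}$ and $\tilde X_l=(1-g_l(F_{l-1}))^{-1/2}$. Then
$$\tilde X_l=X_{l-1}\big(1-h_l\varphi(\delta)/\delta\big)^{-1/2},\qquad g_l'(F_{l-1})=1-h_l\varphi'(\delta).$$
It follows that
$$\gamma h_l\le\tilde X_l-X_{l-1}\lesssim h_l,\qquad\log g_l'(F_{l-1})=3\log\frac{X_{l-1}}{\tilde X_l}+O\big(h_lX_{l-1}^{-2}\big).\tag{A6}$$
With $\zeta_l=\eta_l\tilde X_l^2/\mathsf A_l\ge0$, the recursion becomes
$$1-F_l=\mathsf A_l(1-\zeta_l)\,\tilde X_l^{-2}.$$

*Induction.* We claim that $\sum_{k\le l}\zeta_k\le\frac12$ for all $l$. Assume this for $l-1$. Then $F_k\in[0,1)$ for $k<l$. The ratios $X_k/\tilde X_k=(\mathsf A_k(1-\zeta_k))^{-1/2}$, for $k<l$, are at least 1 and have a bounded product. By (A6), $\tilde X_k\lesssim s_k$ for all $k\le l$. Now (A4) and (A5) give
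$$\sum_{k\le l}\zeta_k\lesssim\rho^2r^{-2}\sum_k\epsilon_ks_k^2\lesssim\rho^2.$$
This is at most $\frac12$ if $\rho$ is small enough, which closes the induction.

We conclude that $r+\gamma\tau_l\le X_l\lesssim s_l$. In particular $\sum_lh_lX_{l-1}^{-2}\lesssim1$, and (A6) yields
$$J_{k,l}\asymp\prod_{j=k+1}^l(X_{j-1}/\tilde X_j)^3\asymp(X_k/X_l)^3\asymp(s_k/s_l)^3.\qquad∎$$

**Lemma A6 (The generating function).**

*(a) For $r\ge2$, $z\in\Omega_r$ and $u=1-r^{-2}$,*
$$\sum_nn^pu^n\|\psi_n(z)\|^2\asymp\partial_u^pZ(z,u)\asymp r^{2p}U(r).$$

*(b) For $z\in\Omega_1$, we have $Z(z,0)\asymp\tau^{2-p}$ and $|\nabla_zZ(z,0)|\lesssim U(1)$. The gradient is taken in $(\operatorname{Re}z,\operatorname{Im}z)$.*

*Proof.* Let $r\ge1$, $z\in\Omega_r$ and $u=1-r^{-2}$. Lemma A5 gives $\hat f''(F_{l-1})\asymp s_l$. Also $\hat f\asymp\hat f'\asymp1$ on $[0,1]$, $\mathsf A_l\asymp1$ and $\mathsf B_l\lesssim h_l$. Solving the linear recursion for $G_l$, we find
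$$G_l\asymp uJ_{0,l}+\sum_{k\le l}h_kJ_{k,l}\asymp u\,(r/s_l)^3+\tau_l.\tag{A7}$$

(a) Primes on $F,G$ denote derivatives in $u$. We have $F_l'=J_{0,l}$, and a second differentiation gives
$$F_L''=\sum_lJ_{l,L}\,\mathsf A_lh_l\hat f''(F_{l-1})\,J_{0,l-1}^2.\tag{A8}$$
Hence
$$F_L''\asymp\frac{r^6}{s_L^3}\sum_l\frac{h_l}{s_l^2}\asymp\frac{\tau r^5}{(r+\tau)^4}.$$
Since $r+\tau\lesssim\tau r$, we also have $F_L'\asymp(r/s_L)^3\lesssim F_L''$. Similarly,
$$G_L'=J_{0,L}+\sum_lJ_{l,L}\,\mathsf A_lh_l\big[\hat f''(F_{l-1})G_{l-1}+\hat f'(F_{l-1})\big]J_{0,l-1}.\tag{A9}$$
As $u\ge3/4$, (A7) gives $G_l\asymp1+\tau_l$. Hence
$$G_L'\asymp\frac{r^3}{s_L^3}\Big(1+\sum_lh_ls_l(1+\tau_l)\Big)\asymp\frac{\tau^2r^3}{(r+\tau)^2}.$$
By continuity, the orbit stays in $[0,1)$ for slightly larger $u$. So the series of Lemma A4 may be differentiated termwise. The sum in (a) equals $u^2F_L''+uF_L'$ for $p=2$, and $uG_L'$ for $p=1$. This proves (a).

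(b) Take $r=1$, so that $u=0$. Lemma A5 gives $F_L\ge1-(1+\gamma\tau_0)^{-2}$, and (A7) gives $G_L\asymp\tau$.

From $\mathsf A_l=|1-\epsilon_l/(z+e_l)|$ and $\mathsf B_l=\epsilon_l/|z+e_l|$, we get $|\nabla\mathsf A_l|+|\nabla\mathsf B_l|\lesssim\epsilon_l$. Differentiating (A2) in $z$ and using (A4),
$$|\nabla F_l|\lesssim\sum_{k\le l}J_{k,l}\,\epsilon_k\lesssim s_l^{-3}.$$
Since $G_{l-1}\lesssim s_l$, the same computation for $G$ gives
$$|\nabla G_L|\lesssim\sum_lJ_{l,L}\big(\epsilon_ls_l+h_ls_l^2\,|\nabla F_{l-1}|\big)\lesssim s_L^{-3}\sum_l\big(\epsilon_ls_l^4+h_ls_l^2\big)\lesssim1.$$
Finally, $U(1)\asymp s_L^{-3}$ for $p=2$, and $U(1)\asymp1$ for $p=1$. ∎

We now group the coefficients into blocks. Let $I_0=\{0\}$ and $I_j=\{n:4^{j-1}\le n<4^j\}$ for $j\ge1$. Set $\Phi_j=(\psi_n)_{n\in I_j}$.

**Lemma A7 (Blocks).** *Uniformly in real $v\ge v_*$, the following hold.*

*(a) $\|\Phi_0(v)\|^2\asymp\tau^{2-p}$. For $0\le k\le m+1$ and $(j,k)\ne(0,0)$, the $k$-th derivative satisfies*
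$$\|\Phi_j^{(k)}(v)\|^2\lesssim4^{jk}\,U(2^j).$$

*(b) There is a constant integer $J$ such that, for all $j>J$,*
$$\sum_{|i-j|\le J}\|\Phi_i(v)\|^2\asymp U(2^j).$$

*Proof.* (a) Let $j\ge1$, $r=2^j$ and $u=1-r^{-2}$. For $n\in I_j$ we have $n^pu^n\asymp r^{2p}$. So Lemma A6(a) gives $\|\Phi_j(z)\|^2\lesssim U(2^j)$ on $\Omega_r$. For $j=0$, we have $\|\Phi_0(z)\|^2=Z(z,0)\asymp\tau^{2-p}$ on $\Omega_1$.

Thus each $\Phi_j$ is bounded with holomorphic coordinates, and hence holomorphic as an $\ell^2$-valued map. With $\rho_j=2^{-j}\rho$, Parseval's identity reads
$$\sum_{k\ge0}\frac{\rho_j^{2k}}{k!^2}\|\Phi_j^{(k)}(v)\|^2=\frac1{2\pi}\int_0^{2\pi}\|\Phi_j(v+\rho_je^{\mathrm is})\|^2\,\mathrm ds.$$
This proves the claim for $j\ge1$. For $j=0$, subtract $\|\Phi_0(v)\|^2$ from both sides and use the gradient bound of Lemma A6(b).

(b) This is the standard Tauberian argument for dominated variation (cf. Bingham et al., 1987, §2.10). Let $V(r)=r^{2p}U(r)$. Then $V(r)/r$ is non-decreasing and $V(r)/r^5$ is non-increasing.

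At $r=2^j$, the sum in Lemma A6(a) is $\gtrsim V(2^j)$. By part (a), the blocks with $1\le i<j-J$ contribute
$$\lesssim\sum_{i<j-J}V(2^i)\lesssim2^{-J}V(2^j).$$
The blocks with $i>j+J$ contribute
$$\lesssim\sum_{i>j+J}V(2^i)\,e^{-4^{i-j-1}}\le V(2^j)\sum_{k>J}2^{5k}e^{-4^{k-1}}.$$
For a large constant $J$, the remaining blocks therefore contribute $\gtrsim V(2^j)$. On these blocks $n^pu^n\lesssim4^{jp}$, which gives the lower bound. The upper bound follows from (a). ∎

## A3 Proof of Theorem 2 and Theorem 3(a)

Both kernel equivalences are special cases of the next statement.

**Proposition A1.** *Let $\sigma_b>0$. For every admissible sequence with $\tau\ge\tau_0$, we have $\mathcal K_p\approx\tau^{2-p}+\Sigma_p$.*

*Proof.* We regard $\psi_n$ and $\Phi_j$ as functions of $x$, through $v(x)$. Since $v$ is a polynomial and $v\ge v_*$, the bounds of Lemma A7 hold for their $x$-derivatives on a ball containing $\operatorname{supp}\chi$.

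Let $\nu$ be a finitely supported signed measure on $K$. By Lemma A4,
$$\mathcal K_p[\nu]=\sum_{j\ge0}E_j,\qquad E_j=\sum_{n\in I_j}\sum_{k\equiv n}\omega_{n,k}\,\Pi_k(\psi_n\nu)\ge0.$$

*Step 1: upper bound.* For $j\ge1$ and $n\in I_j$, Lemma A2 gives $\omega_{n,k}\lesssim2^{-jd}(1+4^{-j}k^2)^{-m}$. By Lemmas A3 and A7(a),
$$E_j\lesssim2^{-jd}N_{m,2^j}(\Phi_j\nu)\lesssim w_jN_{m,2^j}(\nu).$$
Hence $\sum_{j\ge1}E_j\lesssim\Sigma_p[\nu]$ by (A1).

*Step 2: lower bound.* Let $j>J$ and $r=2^j$. Put $\Xi=(\Phi_i)_{|i-j|\le J}$ and $I=\bigcup_{|i-j|\le J}I_i$. Lemma A7 gives
$$\|\Xi\|^2\asymp U(r),\qquad\|\partial^\alpha\Xi\|\lesssim U(r)^{1/2}r^{|\alpha|}\quad(|\alpha|\le m+1).$$
The left inverse $\Xi^*/\|\Xi\|^2$ therefore has derivatives $\lesssim U(r)^{-1/2}r^{|\alpha|}$. Apply Lemma A3(a) to this left inverse, and then Lemma A3(b) to each $\psi_n\nu$ with the parity of $n$:
$$U(r)\,N_{m+1,r}(\nu)\lesssim N_{m+1,r}(\Xi\nu)\asymp\sum_{n\in I}\sum_{k\equiv n}\Big(1+\frac{k^2}{r^2}\Big)^{-m-1}\Pi_k(\psi_n\nu).$$
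Fix $\kappa\ge1$ and split the inner sum at $k=\kappa r$.

For $k>\kappa r$, one factor $(1+k^2/r^2)^{-1}$ is at most $\kappa^{-2}$. By Lemma A3, these terms contribute
$$\lesssim\kappa^{-2}N_{m,r}(\Xi\nu)\lesssim\kappa^{-2}\,U(r)\,N_{m,r}(\nu).$$

For $k\le\kappa r$, choose $j_0=j_0(\kappa)>J$ such that $\kappa2^j\le4^{j-J-1}/2$ for all $j\ge j_0$. For such $j$ and for $n\in I$, we have $k\le n/2$ and $k^2/n\le4^{J+1}\kappa^2$. By Lemma A2, $r^d\omega_{n,k}$ is then bounded below by a positive constant depending on $\kappa$. So these terms contribute at most a $\kappa$-dependent multiple of $r^d\sum_{|i-j|\le J}E_i$.

Dividing by $r^d$, we obtain for all $j\ge j_0$
$$w_jN_{m+1,2^j}(\nu)\le c_\kappa\sum_{|i-j|\le J}E_i+c_1\kappa^{-2}\,w_jN_{m,2^j}(\nu),\tag{A10}$$
where $c_1$ does not depend on $\kappa$.

Let $T_m=\sum_{j\ge j_0}w_jN_{m,2^j}(\nu)$, which is finite by (A1). The first comparison of Lemma A1 gives $T_m\le c_2T_{m+1}$, with $c_2$ independent of $j_0$ and hence of $\kappa$. Choose $\kappa$ so that $c_1c_2\kappa^{-2}\le\frac12$. Summing (A10) over $j\ge j_0$ and absorbing the last term,
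$$T_{m+1}\le2(2J+1)\,c_\kappa\sum_{i\ge1}E_i.$$
Now $\kappa$ and $j_0$ are constants, so Lemma A1 gives $T_{m+1}\asymp\Sigma_p[\nu]$. Together with Step 1, this shows
$$\sum_{j\ge1}E_j\asymp\Sigma_p[\nu].\tag{A11}$$

*Step 3: the term $n=0$.* We have $E_0=\|\int\Phi_0\,\mathrm d\nu\|^2$. Fix $x_0\in K$. By Lemma A7(a), the function $\Phi_0-\Phi_0(x_0)$ and its derivatives up to order $m$ are $\lesssim U(1)^{1/2}$ on $\operatorname{supp}\chi$. Testing against $\chi$ and using Lemma A3(a),
$$\Big\|\int\Phi_0\,\mathrm d\nu-\nu(K)\,\Phi_0(x_0)\Big\|^2\lesssim w_0N_{m,1}(\nu)\lesssim\Sigma_p[\nu].$$
Since $\|\Phi_0(x_0)\|^2\asymp\tau^{2-p}$, the triangle inequality gives
$$E_0+\Sigma_p[\nu]\asymp\tau^{2-p}\nu(K)^2+\Sigma_p[\nu].$$
Combining this with (A11) completes the proof. ∎

**Proof of Corollary 2 and of the eigenvalue bounds in Theorem 3(a).** Let $\varpi$ be the density. For $\varphi\in L^2(\varpi)$, put $g=\varphi\varpi$, extended by zero outside $K$. Then $\|g\|_{L^2}\lesssim\|\varphi\|_{L^2(\varpi)}$. By Proposition A1, the quadratic form of the integral operator at $\varphi$ is comparable to
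$$\tau^{2-p}\Big(\int g\Big)^2+\int S_p(|\xi|)\,|\hat g(\xi)|^2\,\mathrm d\xi.$$
Since $S_p\le S_p(0)\lesssim\tau^{2-p}$, we have $\mu_1\lesssim\tau^{2-p}$. Taking $\varphi=1$ gives the matching lower bound. Imposing $\int g=0$ gives $\mu_2\lesssim S_p(0)$.

For the general upper bound, let $k\ge1$ and take a grid of mesh $1/k$. Require $g$ to be orthogonal to the polynomials of degree less than $m$ on each cube that meets $K$. These are $O(k^d)$ linear conditions, and they imply $\int g=0$. Local polynomial approximation (the Bramble–Hilbert lemma) gives, for any test function $\tilde g$ and any $r\ge1$,
$$\Big|\int g\tilde g\Big|\lesssim\min\{1,(r/k)^m\}\,\|g\|_{L^2}\|\tilde g\|_{m,r}.$$
By duality, (A1) and Lemma A1, the form is then $\lesssim S_p(k)\|g\|_{L^2}^2$. The min-max principle and $S_p(2k+1)\asymp S_p(k)$ give $\mu_i\lesssim S_p(i^{1/d})$ for all $i\ge2$. Bounded values of $i$ are covered by the bound on $\mu_2$.

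For the lower bound, work in the ball where $\varpi\gtrsim1$. Place in it $i$ disjointly supported copies of a fixed smooth bump, each of radius $\asymp i^{-1/d}$. Every $g$ in their span satisfies $\|\nabla g\|_{L^2}\le c\,i^{1/d}\|g\|_{L^2}$. So at least half the mass of $|\hat g|^2$ lies in $|\xi|\le2c\,i^{1/d}$. On this $i$-dimensional space, $\|g\|_{L^2}\asymp\|g/\varpi\|_{L^2(\varpi)}$ and the form is $\gtrsim S_p(i^{1/d})\|g\|_{L^2}^2$. The min-max principle concludes the proof. ∎

## A4 Stable ResNets

**Proof of Theorem 1 and Theorem 3(b).** Let $s=p+(d-1)/2$. If $g\in H^s(K)$, then $g(x)g(x')\preceq\|g\|_{M_s}^2M_s$. Hence the kernels $1$ and $Q_0$ are both dominated by a constant multiple of $M_s$.

Fix $0\le k<l$. Append the pair $(h,\epsilon)=(1,0)$ to the first $k$ pairs of the network. The resulting sequence is admissible, and its effective depth lies in $[1,1+\sigma_w^2\bar\Lambda/2]$. By (A2), its final kernels are $\hat f(C_k)$ and $\hat f(C_k)+\hat f'(C_k)D_k$.

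In this range of effective depths, $S_p(|\xi|)\asymp(1+|\xi|^2)^{-s}$. Proposition A1 therefore gives, uniformly in $k$,
$$\hat f(C_k)\approx M_{(d+3)/2},\qquad\hat f(C_k)+\hat f'(C_k)D_k\approx M_{(d+1)/2}.$$
Next, $Q_k(x,x)=P_k(v(x)+e_k)$, with $1\le P_k\le e^{\sigma_w^2\bar\Lambda/2}$ and $0\le e_k\lesssim1$. The functions $Q_k(x,x)^{\pm1/2}$ thus have uniformly bounded derivatives of each order on $\operatorname{supp}\chi$. They are uniformly bounded multipliers of $H^s(K)$, so $R_kM_s\approx M_s$. Now (1) gives
$$Q_{k+1}-Q_k\approx\lambda_{k+1,L}^2M_{(d+3)/2},\qquad\Theta_{k+1}-\Theta_k\approx\lambda_{k+1,L}^2M_{(d+1)/2}.$$
Summing over $k<l$ proves the finite depth statements. Their constants are uniform, so they pass to the limits of Section 2.2. Adding back $Q_0$, which is dominated by a multiple of $M_s$, identifies the RKHS. ∎

**Proof of Corollary 1.** Extend $g$ to a bounded Lipschitz function on $\mathbb R^d$ and multiply it by $\chi$. The result has Lipschitz constant and $H^1$ norm $\lesssim1$. Convolve it with a smooth compactly supported mollifier of width $c\varepsilon$. For a small constant $c$, this gives $\tilde g$ with $|\tilde g-g|\le\varepsilon$ on $K$. On the Fourier side, $\|\tilde g\|_{H^s}\lesssim\varepsilon^{1-s}$ for $s=(d+3)/2$. Theorem 1 gives $\|\tilde g\|_{q_t}\lesssim t^{-1/2}\|\tilde g\|_{H^s}$, and the claim follows. ∎

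## A5 Proof of Theorem 4

Here $\epsilon_l=0$, $\mathsf A_l=1$ and $\mathsf B_l=0$. The feedforward network is the admissible sequence $h_l\equiv1$, for which $\tau-\max_lh_l=L-1\ge1$. We have $\mathcal K_p(x,x')=Z(x\cdot x')$ with $Z(u)=\sum_n\pi_nu^n$ and $\pi_n=\|\psi_n\|^2$. Thus
$$\hat\mu_k=\sum_n\pi_n\,\omega_{n,k}.$$
By Lemmas A1, A2 and A7(a), the terms with $n\ge1$ contribute
$$\lesssim\sum_jw_j(1+4^{-j}k^2)^{-m}\asymp S_p(k).$$
The term $n=0$ contributes only when $k=0$, and $\pi_0\asymp\tau^{2-p}$. This proves the upper bounds and the claim for $k=0$.

For the lower bounds we need Lemma A7(b) for each parity separately. We first show that there are constants $c>0$ and $r_0\ge2$ such that
$$|Z^{(p)}(-u)|\le(1-c)\,Z^{(p)}(u)\qquad\text{for }u=1-r^{-2},\ r\ge r_0.\tag{A12}$$

Write $\Delta_j(u)=g_j'(F_{j-1}(u))$. By (A8) and (A9), $Z^{(p)}$ is a sum of terms of the form $H(u)\prod_{j\ne l}\Delta_j(u)$, where $H$ is a power series with non-negative coefficients. In particular $|H(-u)|\le H(u)$. The maps $F_{j-1}$ and $g_j'$ are non-decreasing on $[-1,1]$, so
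$$0\le\Delta_j(-u)\le\Delta_j(u)\le1.$$

Call a layer $j$ *early* if $\tau_{j-1}\le\tau_0+1$. For every $l$, the early layers other than $l$ satisfy $\sum h_j\ge\tau_0$. If all layers are early, this is the hypothesis of the theorem. Otherwise, the early layers have total weight greater than $\tau_0+1$, and $h_l\le1$.

For an early layer, Lemma A5 with $r=1$ gives $F_{j-1}(-u)\le F_{j-1}(0)\le1-2c_3$, for a constant $c_3>0$. On the other hand, $F_{j-1}(u)\ge u\ge1-c_3$ once $r_0$ is large. Since $\hat f''\ge1/\pi$,
$$\Delta_j(-u)\le\Delta_j(u)-c_3h_j/\pi\le e^{-c_3h_j/\pi}\,\Delta_j(u).$$
Multiplying over the early layers $j\ne l$ proves (A12), with $1-c=e^{-c_3\tau_0/\pi}$.

By (A12) and Lemma A6(a), for each parity $e$ and all $r\ge r_0$,
$$\sum_{n\equiv e}n^pu^n\pi_n\ge\frac{u^p}2\Big(Z^{(p)}(u)-|Z^{(p)}(-u)|\Big)\gtrsim r^{2p}U(r).$$
The two tail estimates in the proof of Lemma A7(b) apply unchanged to this restricted sum. Hence there are constants $J$ and $j_0>J$ such that, for all $j\ge j_0$ and both parities,
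$$\sum_{|i-j|\le J}\ \sum_{n\in I_i,\ n\equiv e}\pi_n\gtrsim U(2^j).$$

Increase $j_0$ so that $2^j\le4^{j-J-1}/2$ for all $j\ge j_0$. Let $k\ge1$ and take $e\equiv k$. If $j\ge j_0$ and $2^j\ge k$, Lemma A2 gives $\omega_{n,k}\gtrsim2^{-jd}$ for every $n$ in the last sum. Each $n$ occurs for at most $2J+1$ values of $j$. Therefore, by Lemma A1,
$$\hat\mu_k\gtrsim\sum_{j\ge j_0,\ 2^j\ge k}w_j\asymp S_p(k).\qquad∎$$
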